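# The oracle property of rank-based spline selection in high-dimensional varying coefficient models with an index-dependent error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng et al. (2015) gave an oracle theorem for the SCAD-penalized Wilcoxon spline estimator with a fixed number of covariates and errors independent of the index variable. We remove both restrictions. Given the index, the covariates are assumed centred, sub-Gaussian, nondegenerate and independent of the error. The conditional error densities need only overlap and have bounded Fisher information. Suppose there are $K$ knot intervals and $s$ bounded nonzero coefficient functions among $p$. For suitable tuning, two convex programs return an oracle estimator with probability tending to one, provided that $K\log K/n\to0$ and the weakest signal dominates both $\{s(K+\log p)/n\}^{1/2}$ and the spline approximation error. The estimator has a uniform linear expansion whose remainder is, up to logarithms, the square of the estimation rate. It is asymptotically normal if $s^2K/n\to0$ up to logarithms and the approximation error is small enough. The efficiency guarantee of 0.864 relative to least squares fails under heteroscedasticity: the infimum is 0 over symmetric scale models and 1/3 over symmetric unimodal ones. Ranking within knot intervals restores 0.864 at continuity points of the error law and its second moment, and truncated normal scores raise the guarantee arbitrarily close to 1.

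**Keywords** Heteroscedasticity · High-dimensional data · Oracle property · Polynomial spline · Rank regression · SCAD

## 1 Introduction

We study the varying coefficient model of Hastie and Tibshirani (1993),

$$Y=X^T\beta(U)+\varepsilon, \tag{1}$$

in which $U\in[0,1]$ is an index variable, $X$ is a $p$-vector, and only $s$ of the unknown functions $\beta_1,\dots,\beta_p$ are nonzero. Both $p$ and $s$ may grow with the sample size $n$. The location, scale and shape of the error distribution may all change with $U$.

Least squares selection in this model is well developed; see Wang et al. (2008), Wei et al. (2011) and Klopp and Pensky (2015). For heavy-tailed errors, Wang et al. (2009) introduced a kernel-weighted rank estimator. Feng et al. (2015) combined the Wilcoxon loss with splines and the SCAD penalty of Fan and Li (2001). Their Theorems 3 and 4 state selection consistency and oracle normality when $p$ is fixed, $\varepsilon$ is independent of $(X,U)$, and the spline dimension $K$ satisfies $K\log K/n\to0$. The asymptotic relative efficiency (ARE) with respect to least squares is then at least 0.864. They asked whether the oracle property persists when $p>n$. They also mentioned errors of the form $\sigma(U)\varepsilon_0$, for which they announced consistency only.

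Later work treats parts of this problem. Wang et al. (2020) and Zhou et al. (2024) prove oracle properties for rank regression in high-dimensional linear models, and Lin et al. (2025) bound the error of the rank group lasso. Tu et al. (2026) obtain, for $s$ linear coefficients and Lipschitz scores, a linear expansion with remainder $O_p\{(s\log n)^{3/2}/n\}$. These papers assume identically distributed errors. Honda et al. (2019) prove selection consistency for high-dimensional varying coefficient quantile regression, which has no comparable efficiency guarantee. For splines with a nonsmooth loss that is a sum over observations, the uniform theory of Cattaneo et al. (2024) requires $K^2/n\to0$ up to logarithms.

Under the conditions of Sects. 2.2 and 3.3, which retain the assumption $E(X\mid U)=0$ of Feng et al., we strengthen their theorem in four ways.

1. The error law may depend on $U$. Neither moments nor smoothness in $U$ are needed for the oracle property.
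2. For signals bounded away from zero, selection is consistent when $s(K+\log p)=o(n)$ and $K\log K=o(n)$. The result concerns the output of two convex programs.
3. The estimator has a linear expansion, uniform in the index, with a remainder of second order up to logarithms.
4. We determine the worst-case ARE of their estimator in symmetric scale models, and give a modification whose worst-case ARE is arbitrarily close to 1.

Several ingredients are borrowed. Ranking within strata goes back to van Elteren (1960), and Wang et al. (2009) compare residuals locally in $U$. The advantage of normal scores is due to Chernoff and Savage (1958). The two-step algorithm follows Zou and Li (2008) and Fan et al. (2014). Our localization lemma is a nonlinear version of the decay arguments for $L_2$ projections (Douglas et al. 1975; Huang 2003).

Section 2 treats estimation with known support and compares efficiencies. Section 3 contains the selection procedure and the oracle theorem. Section 4 records limitations, and the proofs are in the Appendix.

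## 2 Methodology

### 2.1 The estimation procedure

Let $(U_i,X_i,Y_i)$, $i\le n$, be independent copies from (1). Divide $[0,1]$ into intervals $I_1,\dots,I_K$ of equal length, called cells. Let $\mathbb G$ be the corresponding space of splines of fixed degree $d\ge0$, with B-spline basis $B_1,\dots,B_{K+d}$. For $g\in\mathbb G^p$ put $e_i(g)=Y_i-X_i^Tg(U_i)$.

Residuals are ranked within strata, in one of two ways. *Pooled* ranking has the single stratum $[0,1]$. *Local* ranking has the strata $I_1,\dots,I_K$. Let $n_A$ be the number of $U_i$ in stratum $A$, and let $R_i(g)$ be the rank of $e_i(g)$ in its stratum, with ties broken arbitrarily.

Fix a score function $J$ on $[0,1]$ such that $J(1-x)=-J(x)$ and $J'$ is Lipschitz and strictly positive. The loss is the stratified form of Jaeckel's (1972) dispersion,

$$L(g)=\frac1n\sum_A\sum_{i:\,U_i\in A}J\Big(\frac{R_i(g)-1/2}{n_A}\Big)e_i(g). \tag{2}$$

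It is nonnegative, convex and piecewise linear. For the Wilcoxon score $J(x)=2x-1$, the inner sum equals $n_A^{-1}\sum_{i<j}|e_i-e_j|$, summed over pairs in $A$. Pooled Wilcoxon ranking thus gives the loss of Feng et al. (2015), divided by $n$.

Label the relevant covariates $S=\{1,\dots,s\}$, with $s\ge1$, and embed $\mathbb G^s$ in $\mathbb G^p$ by appending zeros. An *oracle estimator* $\hat\beta$ is any minimizer of $L$ over $\mathbb G^s$. All stochastic bounds below hold simultaneously for all minimizers.

### 2.2 Asymptotic properties

Write $|\cdot|$ for the Euclidean norm, $\|g\|^2=\int_0^1|g(u)|^2du$ and $\|g\|_\infty=\sup_u|g(u)|$. The approximation error is $\rho_n=\min_{g\in\mathbb G^s}\|g-\beta_S\|_\infty$. The model may depend on $n$, but the constants in the following conditions are positive and fixed.

(C1) The density of $U$ on $[0,1]$ lies between two positive constants.

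(C2) $E(X\mid U)=0$. For all $u$ and all unit vectors $w$, $E\{(w^TX)^2\mid U=u\}\ge W_1$ and $E[\exp\{(w^TX)^2/W_2\}\mid U=u]\le2$.

(C3) Given $U=u$, the error is independent of $X$. Its distribution $H_u$ has an absolutely continuous density $h_u$ with $\int (h_u')^2/h_u\le W_3$.

(C4) $\int h_uh_{u'}\ge W_4$ whenever $u$ and $u'$ lie in the same stratum.

(C5) $K(s+\log K)/n\to0$ and $\rho_n\to0$.

*Remark 1* For fixed $p$, the assumptions of Feng et al. imply (C1)–(C4). Conditions (C3) and (C4) also cover $\varepsilon=\beta_0(U)+\sigma(U)\varepsilon_0$, where $\beta_0$, $\sigma$ and $1/\sigma$ are bounded measurable functions and $\varepsilon_0$ is an independent error with a positive density and finite Fisher information. An unmodelled, nonsmooth intercept is therefore allowed, as are Cauchy errors.

Let $\bar H_u$ be the distribution function of $\varepsilon$ given that $U$ belongs to the stratum containing $u$. Define

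$$\psi_u=J\circ\bar H_u,\qquad \xi=\psi_U(\varepsilon),\qquad \tau(u)=\int\psi_u'h_u .$$

Put $\mathbf B(u)=\mathbf I_s\otimes(B_1(u),\dots,B_{K+d}(u))$, $Z=\mathbf B(U)^TX_S$ and $\mathbf D=E\{\tau(U)ZZ^T\}$. The centre and variance of the estimator will be

$$\beta^\circ(u)=\mathbf B(u)\mathbf D^{-1}E\{\tau(U)ZX^T\beta(U)\},\qquad 
\mathbf V(u)=n^{-1}\mathbf B(u)\mathbf D^{-1}E(\xi^2ZZ^T)\mathbf D^{-1}\mathbf B(u)^T .$$

Finally, let

$$v_n=\frac{sK}{n}\log\frac{n}{sK}+\rho_n^2,\qquad \Psi(y)=y\log(e+1/y).$$

**Theorem 1** *Assume (C1)–(C5), with either ranking scheme.*

(i) *$\|\hat\beta-\beta_S\|=O_p(\sqrt{sK/n}+\rho_n)$ and $\|\hat\beta-\beta_S\|_\infty=O_p(\sqrt{K(s+\log K)/n}+\rho_n)$.*

(ii) *We have $\|\beta^\circ-\beta_S\|_\infty=O(\rho_n)$ and*

$$\hat\beta(u)=\beta^\circ(u)+\mathbf B(u)\mathbf D^{-1}\frac1n\sum_{i=1}^nZ_i\xi_i+\mathcal R(u), \tag{3}$$

*where $\|\mathcal R\|_\infty=O_p\{\Psi(v_n+K\log K/n)\}$ and, for each $u$, $|\mathcal R(u)|+\|\mathcal R\|=O_p\{\Psi(v_n)\}$.*

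For a linear model ($K=1$, $d=0$, $\rho_n=0$), the remainder is $O_p\{(s/n)\log^2(n/s)\}$. For our class of scores, this removes a factor $\sqrt s$ from the bound of Tu et al. (2026), up to logarithms.

**Theorem 2** *Assume (C1)–(C5). Fix $u$, and let $w=w_n\in\mathbb R^s$ be deterministic unit vectors.*

(i) *We have $w^T\mathbf V(u)w\asymp K/n$. If*

$$\sqrt{n/K}\,\Psi(v_n)\to0, \tag{4}$$

*then $\{w^T\mathbf V(u)w\}^{-1/2}w^T\{\hat\beta(u)-\beta^\circ(u)\}\xrightarrow{d}N(0,1)$.*

(ii) *Suppose that $K\to\infty$, the law of $(U,\varepsilon)$ is fixed, and $u'\mapsto h_{u'}$ is $L_1$-continuous at $u$. With $\mathbf V_0(u)=n^{-1}\mathbf B(u)(EZZ^T)^{-1}\mathbf B(u)^T$,*

$$\frac{w^T\mathbf V(u)w}{w^T\mathbf V_0(u)w}\to\kappa(u)=\frac{\int\psi^2h_u}{(\int\psi'h_u)^2}.$$

*Here $\psi=J\circ H_u$ for local ranking, and $\psi=J\circ H$ for pooled ranking, where $H$ is the marginal distribution function of $\varepsilon$.*

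*Remark 2* Condition (4) holds if $s^2K\log^4\{n/(sK)\}/n\to0$ and $\rho_n=O\{(K/n)^\nu\}$ for some $\nu>1/4$. For fixed $s$ the first requirement is automatic, and the second includes the usual balance $\rho_n^2\asymp K/n$. Feng et al. state normality about the conditional mean of the estimator, without (4). We assume no error moments and use the explicit centre $\beta^\circ$ instead. It may be replaced by $\beta_S$ when $\rho_n^2=o(K/n)$.

We now compare efficiencies in the setting of Theorem 2(ii). Suppose that $\sigma^2(u')=E(\varepsilon^2\mid U=u')$ is bounded, and continuous at $u$. The proof of that theorem shows that the sandwich variance of the least squares spline estimator is equivalent to $\sigma^2(u)\mathbf V_0(u)$. Hence $\mathrm{ARE}(u)=\sigma^2(u)/\kappa(u)$. Let $\Phi$ be the standard normal distribution function.

**Proposition 1** *In this setting the following hold.*

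(i) *Use pooled Wilcoxon ranking. Consider all models $\varepsilon=\sigma(U)\varepsilon_0$ in which $\sigma$ is smooth and positive, and $\varepsilon_0$ is independent of $(X,U)$ with a positive symmetric density, unit variance and finite Fisher information. The infimum of $\mathrm{ARE}(u)$ over these models is $0$. Over those with unimodal $\varepsilon_0$ it is $1/3$.*

(ii) *For local Wilcoxon ranking, $\mathrm{ARE}(u)=12\sigma^2(u)(\int h_u^2)^2\ge0.864$.*

(iii) *For local ranking with $J_\theta(x)=\Phi^{-1}\{\theta+(1-2\theta)x\}$, $0<\theta<1/2$, we have $\mathrm{ARE}(u)\ge c_\theta$. The constant $c_\theta$ depends only on $\theta$, and $c_\theta\to1$ as $\theta\to0$.*

No score can guarantee more than 1, because $\mathrm{ARE}(u)\le1$ for centred normal errors. When the errors are identically distributed, the two ranking schemes have the same $\kappa(u)$, so local ranking then costs nothing asymptotically.

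## 3 Rank-based variable selection and estimation

### 3.1 The SCAD-penalized criterion

Let $p_\lambda$ be the SCAD penalty with fixed shape parameter $a_0>2$. It is nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and equals $(a_0+1)\lambda^2/2$ on $[a_0\lambda,\infty)$. As in Feng et al. (2015), we penalize the $L_2$ norm of each coefficient function:

$$PL(g)=L(g)+\sum_{l=1}^pp_\lambda(\|g_l\|). \tag{5}$$

### 3.2 Computational algorithm

We use one local linear approximation of the penalty, started from a group lasso.

*Step 1.* Let $\tilde\beta$ minimize $L(g)+\mu\sum_l\|g_l\|$ over $\mathbb G^p$.

*Step 2.* Put $\lambda_l=p_\lambda'\big(\|\,|\tilde\beta_l|\wedge1\|\big)$, with $p_\lambda'(0)=\lambda$. Let $\bar\beta$ minimize $L(g)+\sum_l\lambda_l\|g_l\|$ over $\mathbb G^p$.

The pilot is clipped because the loss grows only linearly. When $K$ is large, a tall narrow spike can have a small loss and a large $L_2$ norm, and clipping keeps such spikes out of the weights.

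### 3.3 Asymptotic properties

Let $\beta_{\min}=\min_{l\le s}\|\beta_l\|$ and $\lambda_0=\{(K+\log p)/n\}^{1/2}$. We add one condition.

(C6) $\max_l\|\beta_l\|_\infty\le W_5$.

**Theorem 3** *Assume (C1)–(C6), with either ranking scheme.*

(i) *Suppose that*

$$\mu/\lambda_0\to\infty,\qquad \lambda/(\sqrt s\,\mu+\rho_n)\to\infty,\qquad \beta_{\min}/\lambda\to\infty. \tag{6}$$

*With probability tending to one, the minimizers in Step 2 are exactly the oracle estimators, and each is a local minimizer of (5).*

(ii) *Suppose that $p$ is fixed, $\lambda/(\sqrt{K/n}+\rho_n)\to\infty$ and $\beta_{\min}/\lambda\to\infty$. With probability tending to one, the global minimizers of (5) are exactly the oracle estimators.*

**Theorem 4** *Let $\bar\beta$ be the estimator in either part of Theorem 3, under the assumptions of that part. Then $P(\{l:\bar\beta_l\ne0\}=S)\to1$, and $\bar\beta_S$ has the rates and the expansion of Theorem 1. If (4) also holds, then for each $u$ and all deterministic unit vectors $w$,*

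$$\{w^T\mathbf V(u)w\}^{-1/2}w^T\{\bar\beta_S(u)-\beta^\circ(u)\}\xrightarrow{d}N(0,1).$$

Tuning sequences satisfying (6) exist whenever $\{s(K+\log p)/n\}^{1/2}+\rho_n=o(\beta_{\min})$. For finitely many fixed nonzero functions, this permits $\log p=o(n)$ under the original condition $K\log K/n\to0$. With pooled Wilcoxon ranking, Theorem 3(ii) has the criterion and tuning conditions of Feng et al., now with an index-dependent error law.

## 4 Discussion

The oracle property survives high dimension and heterogeneous errors, but the efficiency guarantee of pooled ranking does not. This favours local ranking.

We have used common, equally spaced knots, whereas Feng et al. allow different spline spaces of comparable dimension. The centring condition in (C2) is essential to our proofs. For diverging $p$ we make no claim about global minimizers of (5), and we do not claim that (4) or the factor $\sqrt s$ in (6) is necessary. Data-driven tuning and finite-sample performance are not studied here.

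## Appendix: Proofs of Theorems

Constants $c,C>0$ depend only on $d$, $J$, $a_0$ and the constants in the conditions. Put $m=n/K$, $\Lambda=\log(m/s)$ and $\rho=\rho_n$. Let $P_n$ be the empirical measure. Let $P_{nk}$ be the empirical measure of the $n_k$ observations in $I_k$, and $P_k$ the law given $U\in I_k$. Random splines are held fixed under $P_k$ and in population expectations.

For a vector spline $g=\sum_j\gamma_jB_j$, put $t_g=X^Tg(U)$ and $N_k(g)=\sup_{I_k}|g|$. On $I_k$, the functions $B_k,\dots,B_{k+d}$ form a basis of the polynomials of degree at most $d$. Equivalence of norms, applied coordinatewise, gives

$$N_k(g)^2\asymp K\int_{I_k}|g|^2\asymp\sum_{j=k}^{k+d}|\gamma_j|^2\asymp P_kt_g^2. \tag{7}$$

Choose $g^*\in\mathbb G^s$ with $\|g^*-\beta_S\|_\infty=\rho$, and set

$$b=X^T(g^*-\beta)(U),\qquad r_\Delta=b+t_\Delta,\qquad e_\Delta=\varepsilon-r_\Delta .$$

Thus $e_\Delta$ is the residual of $g^*+\Delta$. By (C3), $\|h_u'\|_{L_1}$ and $\|(\sqrt{h_u})'\|_{L_2}$ are bounded. Hence, for every interval $\mathcal I$,

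$$\sup h_u\le C,\qquad \|h_u(\cdot+r)-h_u\|_{L_1}\le C|r|,\qquad |H_u(\mathcal I+r)^{1/2}-H_u(\mathcal I)^{1/2}|\le C|r|. \tag{8}$$

With (C4), this gives $c\le\tau\le C$. The function $\Psi$ is increasing, and $\Psi(xy)\le x\Psi(y)$ for $x\ge1$.

The loss is a maximum of affine functions, indexed by permutations within strata. Its subgradients are therefore the maps $q\mapsto-P_n(at_q)$, where $a$ is a convex combination of the score vectors obtained by breaking ties. They satisfy

$$J\{F(e_i-)\}\le a_i\le J\{F(e_i)\}, \tag{9}$$

where $F$ is the empirical distribution of the residuals in the stratum of $i$.

We use the following standard facts.

- The unit ball of a $D$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^D$. It lies in the convex hull of twice any $1/2$-net, so a convex function on the ball is bounded by its maximum over at most $5^D$ points of norm at most 2. We combine this with the Hoeffding and Bernstein inequalities (Vershynin 2018).
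- For $N$ independent identically distributed observations and a class of sets of VC dimension $D\ge1$, $E\sup|P_N-P|^2\le CD/N$. This is the VC law of large numbers (Vershynin 2018) combined with the bounded differences inequality.
- If the class has shatter coefficient $\mathbb S$, the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) give, with probability at least $1-8e^{-x}$,

$$\sup_E|P_N(E)^{1/2}-P(E)^{1/2}|\le2\{(\log\mathbb S(2N)+x)/N\}^{1/2}. \tag{10}$$

For intersections of at most three half-spaces in $\mathbb R^D$ with $D<N$, Sauer's lemma gives $\log\mathbb S(2N)\le CD\log(eN/D)$.

To describe the growth of the loss, let $\varphi(y)=\sqrt{1+y^2}-1\asymp y^2\wedge|y|$, and define the convex functions

$$\mathcal H(\Delta)=\frac1K\sum_k\varphi\{N_k(\Delta)\},\qquad \mathcal E(\Delta)=\mathcal H(\Delta)+\mu\sum_{l>s}\|\Delta_l\|.$$

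Separating the cells with $N_k(\Delta)\le1$ from the others shows that, for $z_k\ge0$,

$$\frac1K\sum_kz_kN_k(\Delta)\le C\Big(\frac1K\sum_kz_k^2\Big)^{1/2}\mathcal H(\Delta)^{1/2}+C\,\mathcal H(\Delta)\max_kz_k. \tag{11}$$

**Lemma 1** *Assume (C1)–(C5). Let $\eta_n/(s/m+\rho^2)\to\infty$ and, if $p>s$, let $\mu/\lambda_0\to\infty$. Uniformly over $\Delta\in\mathbb G^p$ with $\mathcal E(\Delta)\le\eta_n$,*

$$L(g^*+\Delta)-L(g^*)\ge c\mathcal H(\Delta)-o_p(\eta_n).$$

*Proof* Let $\Omega$ be the event that $cm\le n_k\le Cm$ and $P_{nk}q(U)^2\ge cN_k(q)^2$ for all $k$ and all $q\in\mathbb G$. Bernstein's inequality for the counts and for the entries of the $(d+1)\times(d+1)$ cell Gram matrices gives $P(\Omega^c)\le CKe^{-cm}\to0$. We condition on $U_1,\dots,U_n$ in $\Omega$.

*A multiplier bound.* Let $\sigma_1,\dots,\sigma_n$ be uniformly bounded multipliers that are conditionally independent of $X_1,\dots,X_n$. For $q\in\mathbb G$ with $\|q\|\le2$, the variable $P_n\{\sigma X_lq(U)\}$ is centred and sub-Gaussian with variance proxy $C/n$. A net gives

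$$E\max_l\sup_{\|q\|\le1}|P_n\{\sigma X_lq(U)\}|\le C\lambda_0. \tag{12}$$

In the same way, $z_k=\sup\{|P_{nk}(\sigma t_q)|:q\in\mathbb G^s,\ N_k(q)\le1\}$ satisfies $Ez_k^2\le Cs/m$ and $E\max_kz_k\le C\{(s+\log K)/m\}^{1/2}$. Apply (11) to the first $s$ coordinates of $\Delta$ and (12) to the rest. This yields

$$E\sup_{\mathcal E(\Delta)\le\eta_n}|P_n(\sigma t_\Delta)|\le C\Big\{\sqrt{\frac{s\eta_n}m}+\eta_n\sqrt{\frac{s+\log K}m}+\frac{\eta_n\lambda_0}\mu\Big\}=o(\eta_n), \tag{13}$$

where the last term is absent if $p=s$.

*The Wilcoxon score.* For $i\ne j$ in one stratum, put

$$\ell_{ij}(y)=E\{|\varepsilon_i-\varepsilon_j-y|-|\varepsilon_i-\varepsilon_j|+y\,\mathrm{sgn}(\varepsilon_i-\varepsilon_j)\}.$$

Then $\ell_{ij}(0)=\ell_{ij}'(0)=0$, and $\ell_{ij}''$ is twice the density of $\varepsilon_i-\varepsilon_j$. By (8) and (C4), this density is bounded, Lipschitz, and at least $W_4$ at zero. Thus $c\varphi(y)\le\ell_{ij}(y)\le Cy^2$.

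Since $X_i$ and $X_j$ are centred, the expected increment of $|e_i-e_j|$ equals $E\ell_{ij}(r_{\Delta,i}-r_{\Delta,j})-E\ell_{ij}(b_i-b_j)$. Condition (C2) and Hölder's inequality give $E|w^TX_i|\ge c|w|$. Two applications of Jensen's inequality now give

$$E\varphi(r_{\Delta,i}-r_{\Delta,j})\ge\varphi(E|r_{\Delta,i}|)\ge c\varphi(|\Delta(U_i)|)-C\rho^2,$$

and the same holds with $i$ and $j$ interchanged. On $\Omega$ we have $P_{nk}|\Delta(U)|\ge P_{nk}|\Delta(U)|^2/N_k(\Delta)\ge cN_k(\Delta)$. Summing over pairs and using Jensen's inequality in each cell, we find that the expected increment of $L$ is at least $c\mathcal H(\Delta)-C\rho^2$.

Following Hoeffding (1963), write $L$ as an average, over maximal matchings within strata, of sums over disjoint pairs. Each pair has coefficient $(n_A-1)/(2n\lfloor n_A/2\rfloor)\le1/n$. For a fixed matching, the increments of $|e_i-e_j|$ are independent, and are 1-Lipschitz functions of $t_{\Delta,i}-t_{\Delta,j}$ that vanish at zero. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) bound the expected supremum of the centred increment by a multiple of (13), with $\sigma_i\in\{0,\pm1\}$. This proves the lemma for the Wilcoxon score.

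*A general score.* Write $J(x)=c_J(2x-1)+J_1(x)$ with $c_J=\min J'/2$. Then $J_1$ is nondecreasing, so its loss $L_1$ is convex in the residuals. Let $a^0$ and $a^*$ be its score vectors at the residuals $\varepsilon$ and $\varepsilon-b$. The subgradient inequalities at these two points give

$$L_1(g^*+\Delta)-L_1(g^*)\ge-P_n(a^0t_\Delta)+P_n\{(a^*-a^0)b\}.$$

The first term is covered by (13). For the second, a pair changes order only if $|\varepsilon_i-\varepsilon_j|\le|b_i-b_j|$, which has probability at most $C|b_i-b_j|$ given the covariates. As $J_1$ is Lipschitz, $E|P_n\{(a^*-a^0)b\}|\le C\rho^2$. □

We use Lemma 1 through the usual convexity argument (see van de Geer 2008). If a convex function vanishes at $0$ and is at least $c\eta_n$ on $\{\mathcal E=\eta_n\}$, then it is at least $c\eta_n$ on $\{\mathcal E\ge\eta_n\}$.

The next lemma linearizes the scores in one cell. Let $H_{(k)}$ be the law of $\varepsilon$ under $P_k$, and let $\bar H$ be the common value of $\bar H_u$ on $I_k$. Let $\mathcal Q$ consist of the restrictions to $I_k$ of those $q\in\mathbb G^s$ with $N_k(q)\le1$. It is the unit ball of a space of dimension $s(d+1)$. Put $\mathrm{dist}(F,G)=\sup_{\mathcal I}|F(\mathcal I)^{1/2}-G(\mathcal I)^{1/2}|$, the supremum being over intervals.

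**Lemma 2** *Assume (C1)–(C5). There is $c_0>0$ with the following property. For large $n$, each $k$ and $1\le x\le c_0m$, put $\delta^2=(s\Lambda+x)/m$. With probability at least $1-Ce^{-x}$, the following hold for all $q,\Delta\in\mathcal Q$.*

(a) *$|n_k-En_k|\le C\sqrt{mx}$, $n_k\asymp m$, $P_{nk}t_q^2\le C$, and $|P_{nk}(\xi t_q)|\le C\{(s+x)/m\}^{1/2}$.*

(b) *The empirical law $F_{k,\Delta}$ of $e_\Delta$ in the cell satisfies $\mathrm{dist}(F_{k,\Delta},H_{(k)})\le C\{\delta+\rho+N_k(\Delta)\}$.*

(c) *For every distribution $F$, and every $a$ satisfying (9) in the cell with $e=e_\Delta$,*

$$|P_{nk}\{(a-\xi)t_q\}+P_k(\tau r_\Delta t_q)|\le C\Psi(\omega^2),\qquad \omega=\delta+\rho+N_k(\Delta)+\mathrm{dist}(F,\bar H).$$

*Proof* The bounds on $n_k$ follow from Bernstein's inequality if $c_0$ is small. Given $n_k$, the observations in the cell are a sample from $P_k$. Since $P_k(\xi t_q)=0$, a net gives the rest of (a). Write $\omega_0=\delta+\rho+N_k(\Delta)$ and $\psi=J\circ\bar H$. Both $\omega_0$ and $\omega$ are bounded.

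*Step 1: the smooth score.* Let $f=t_q\{\psi(e_\Delta)-\xi\}$. As $|f|\le C|t_q||r_\Delta|$, its sub-exponential norm is at most $C\omega_0$. By (8),

$$E\{\psi(\varepsilon-r)-\psi(\varepsilon)\mid U\}=-\tau(U)r+O(r^2),$$

so $P_kf=-P_k(\tau r_\Delta t_q)+O(\omega_0^2)$.

Take $(s/m)$-nets for $q$ and $\Delta$, of joint size at most $e^{Cs\Lambda}$. Bernstein's inequality gives $|(P_{nk}-P_k)f|\le C\omega_0\delta$ at all net points. Replacing $(q,\Delta)$ by a nearest net point $(q',\Delta')$ changes $f$ by at most $C|t_{q-q'}|+C|t_{q'}||t_{\Delta-\Delta'}|$. By (a), this has mean at most $Cs/m\le C\delta^2$ under both measures. Hence, uniformly,

$$|P_{nk}[\{\psi(e_\Delta)-\xi\}t_q]+P_k(\tau r_\Delta t_q)|\le C\omega_0^2. \tag{14}$$

*Step 2: weighted counts.* For $y\ge0$ let $E_y=\{t_q>y,\ e_\Delta\in\mathcal I\}$ and $E_y^0=\{t_q>y,\ \varepsilon\in\mathcal I\}$. Each $E_y$ is an intersection of at most three half-spaces in the $s(d+1)+1$ variables $\varepsilon-b$ and $X_lB_j(U)$. So (10) gives $|P_{nk}(E_y)^{1/2}-P_k(E_y)^{1/2}|\le C\delta$ uniformly.

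Let $\pi(y)=2e^{-cy^2}$ bound $P(|t_q|>y\mid U)$. By (8) and the triangle inequality in $L_2(P_k)$,

$$|P_k(E_y)^{1/2}-P_k(E_y^0)^{1/2}|\le C[P_k\{r_\Delta^21(t_q>y)\}]^{1/2}\le C\omega_0\pi(y)^{1/4}.$$

The same two bounds without the constraint $t_q>y$ prove (b). Conditional independence gives $P_k(E_y^0)\le\pi(y)H_{(k)}(\mathcal I)$, and therefore

$$|P_{nk}(E_y)-P_k(E_y^0)|\le C\pi(y)^{1/2}\{\omega_0H_{(k)}(\mathcal I)^{1/2}+\omega_0^2\}+C\delta^2. \tag{15}$$

Choose $T=C\{\log(e+\delta^{-2})\}^{1/2}$ so that $P_k\exp\{(|t_q|-T)_+\}\le1+\delta^2$ for $q\in2\mathcal Q$. Then $P_k(|t_q|-T)_+\le\delta^2$. The exponential Markov inequality on twice a $1/2$-net, with convexity in $q$, gives $\sup_{\mathcal Q}P_{nk}(|t_q|-T)_+\le C\delta^2$ outside an event of probability $e^{-x}$.

Integrate (15) over $y\in[0,T]$, for $q$ and for $-q$. By (C2) and (C3), $P_k\{t_q1(\varepsilon\in\mathcal I)\}=0$. Since $y\{\log(e+1/y)\}^{1/2}$ is increasing, we obtain

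$$|P_{nk}\{t_q1(e_\Delta\in\mathcal I)\}|\le C\omega H_{(k)}(\mathcal I)^{1/2}+C\omega^2\{\log(e+\omega^{-2})\}^{1/2}. \tag{16}$$

*Step 3: replacing $\bar H$ by $F$.* This step is deterministic, so $F$ may depend on the data. Atoms of $F$ have mass at most $\omega^2$. Thus $a_i-\psi(e_i)=G(e_i)+O(\omega^2)$, where $G=J\circ F-J\circ\bar H$. Put $Q=(H_{(k)}+\bar H)/2$. As $J'$ is bounded and Lipschitz, for $\mathcal I=(y,y']$ we have

$$|G(y')-G(y)|\le C|F(\mathcal I)-\bar H(\mathcal I)|+C\bar H(\mathcal I)\sup|F-\bar H|\le C\{\omega Q(\mathcal I)^{1/2}+\omega^2\}.$$

Let $j_0\ge1$ be the least integer with $2^{-j_0}\le\omega^2$. Then $2^{-j_0}\asymp\omega^2$ and $j_0\asymp\log(e+\omega^{-2})$. For $0\le j\le j_0$, take nested partitions of $\mathbb R$ into $2^j$ left-open intervals of $Q$-measure $2^{-j}$. Let $y_j$ be the left endpoint of the level-$j$ interval containing $y$. Since $G(-\infty)=0$,

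$$G(y)=\sum_{j=1}^{j_0}\{G(y_j)-G(y_{j-1})\}+O(\omega^2).$$

The $j$th summand is constant on level-$j$ intervals and is $O(\omega2^{-j/2})$. By (16) and (a),

$$|P_{nk}\{G(e_\Delta)t_q\}|\le C\sum_{j=1}^{j_0}2^j\,\omega2^{-j/2}\big(\omega2^{-j/2}+\omega^2\sqrt{j_0}\big)+C\omega^2\le C\omega^2j_0 .$$

Together with (14), this proves (c). □

**Lemma 3** *Let $M\in\{1,\infty\}$, $g\in\mathbb G^s$, $N_k=N_k(g)$ and $z_k\ge0$. Let $\mathcal L_1,\dots,\mathcal L_K$ be linear functionals on $\mathbb G^s$ with sum zero, such that for all $k$ and $q$,*

$$\mathcal L_k(g)\ge cN_k(N_k\wedge M)-Cz_kN_k,\qquad|\mathcal L_k(q)|\le C(N_k\wedge M+z_k)N_k(q).$$

*There are $\alpha,c',C'>0$, depending only on $c,C,d$, such that $\max_kz_k\le c'M$ implies*

$$N_k^2\le C'\sum_je^{-\alpha|k-j|}z_j^2\quad\text{for all }k. \tag{17}$$

*Proof* Fix $k_0$ and put $\pi_j=e^{-\alpha|j-k_0|}$, with $\alpha\le1$. If $g=\sum_j\gamma_jB_j$, take $q=\sum_j\pi_j\gamma_jB_j$. By (7), $N_k(q-\pi_kg)\le C\alpha\pi_kN_k$. Insert the hypotheses in

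$$0=\sum_k\{\pi_k\mathcal L_k(g)+\mathcal L_k(q-\pi_kg)\}.$$

For a small fixed $\alpha$, this gives $\sum_k\pi_kN_k(N_k\wedge M)\le C_1\sum_k\pi_kz_kN_k$.

If $2C_1z_k\le M$, then $C_1z_kN_k\le\frac12N_k(N_k\wedge M)+2C_1^2z_k^2$, as is seen by comparing $N_k$ with $2C_1z_k$. Hence $N_{k_0}(N_{k_0}\wedge M)\le4C_1^2\sum_k\pi_kz_k^2$. This is (17) when $M=\infty$. When $M=1$ and $c'$ is small, the right side is below 1. Then $N_{k_0}<1$, and (17) follows again. □

In particular, (17) holds for any $g\in\mathbb G^s$ such that, for some linear functionals $\mathcal L_k'$ and all $q\in\mathbb G^s$,

$$E(\tau t_gt_q)=\frac1K\sum_k\mathcal L_k'(q),\qquad|\mathcal L_k'(q)|\le z_kN_k(q). \tag{18}$$

To see this, take $M=\infty$ and $\mathcal L_k(q)=KE\{1(U\in I_k)\tau t_gt_q\}-\mathcal L_k'(q)$. The same is true with $\tau$ replaced by 1.

*Proof of Theorem 1* Let $x_k$ be the least integer in $[1,c_0m]$ for which the conclusions of Lemma 2 hold in cell $k$, and put $x_k=m$ if there is none. Then $Ex_k^2\le C$ and $\max_kx_k=O_p(1+\log K)$. We may therefore assume that all $x_k\le c_0m$. Put $\delta_k^2=(s\Lambda+x_k)/m$, $\hat\Delta=\hat\beta-g^*$ and $N_k=N_k(\hat\Delta)$. By optimality, there is a score vector $a$ satisfying (9) with

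$$P_n(at_q)=0\quad\text{for all }q\in\mathbb G^s. \tag{19}$$

*Step 1: the residual distribution.* For pooled ranking, let $F$ be the empirical law of all the residuals and put $\zeta=\mathrm{dist}(F,H)$. Lemma 1 with $p=s$ and convexity give $\mathcal H(\hat\Delta)=O_p(s/m+\rho^2)$. By (8), the population law of $e_\Delta$ is within

$$C\{E(r_\Delta^2\wedge1)\}^{1/2}\le C\{\rho+\mathcal H(\Delta)^{1/2}\}$$

of $H$ in this distance. Applying (10) to the whole sample, in dimension $s(K+d)+1$, we obtain $\zeta^2=O_p(v_n)$.

For local ranking, put $\zeta=0$ and use Lemma 2(b). In either case, when $N_k\le1$, Lemma 2(c) applies to $a$ with

$$\omega\le C(z_k+N_k),\qquad z_k=\delta_k+\rho+\zeta .$$

Note that $\max_kz_k=o_p(1)$.

*Step 2: localization.* We check Lemma 3 with $M=1$, $g=\hat\Delta$ and $\mathcal L_k(q)=-(n_k/m)P_{nk}(at_q)$. These functionals sum to zero by (19). The upper bound follows from Lemma 2(a) and (c) if $N_k\le1$, and from the boundedness of $a$ otherwise. For $N_k\le1$, the same lemma and (7) give

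$$-P_{nk}(at_{\hat\Delta})\ge cN_k^2-Cz_kN_k-CN_k\Psi(N_k^2).$$

The last term is absorbed by the first when $N_k\le N_0$, for a small constant $N_0\in(0,1)$.

If $N_k>N_0$, put $\Delta'=(N_0/N_k)\hat\Delta$. For pooled ranking, keep $F$ fixed and set $a_i'=J\{F(e_{\Delta',i})\}$. For local ranking, let $a'$ be a vector of within-cell scores of $e_{\Delta'}$. In both cases $P_{nk}\{(a'-a)t_{\hat\Delta}\}\ge0$. This follows from the monotonicity of $J\circ F$ in the first case, and from that of the subdifferential of the cell loss in the second. The preceding bound applies to $(a',\Delta')$, so

$$-P_{nk}(at_{\hat\Delta})\ge-\frac{N_k}{N_0}P_{nk}(a't_{\Delta'})\ge N_k(cN_0-Cz_k).$$

Lemma 3 therefore applies. With $y_k=\sum_je^{-\alpha|k-j|}x_j\ge1$, it gives

$$(z_k+N_k)^2\le O_p(1)(v_n+y_k/m),$$

where the factor $O_p(1)$ does not depend on $k$. Moreover $Ey_k^2\le C$ and $\max_ky_k=O_p(1+\log K)$. In particular $\max_kN_k=o_p(1)$.

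*Step 3: the expansion.* Lemma 2(c) now applies in every cell. Multiply it by $n_k/n$, sum over $k$, and use (19). Replacing $n_k/n$ by $P(U\in I_k)$ in the population term costs at most $CK^{-1}\delta_k(\rho+N_k)N_k(q)$. Thus

$$E(\tau r_{\hat\Delta}t_q)=P_n(\xi t_q)+\frac1K\sum_k\mathcal L_k'(q),\qquad|\mathcal L_k'(q)|\le O_p(1)\Psi(v_n+y_k/m)N_k(q).$$

Let $\beta_L$ be the linear term in (3). By definition, for $q\in\mathbb G^s$,

$$E(\tau t_{\beta_L}t_q)=P_n(\xi t_q),\qquad E(\tau t_{\beta^\circ-g^*}t_q)=-E(\tau bt_q).$$

Subtraction gives $E(\tau t_{\mathcal R}t_q)=K^{-1}\sum_k\mathcal L'_k(q)$. All three splines satisfy equations of the form (18). Decreasing $\alpha$ if necessary, we conclude that

$$N_k(\beta^\circ-g^*)\le C\rho,\qquad N_k(\beta_L)^2\le C\frac{s+y_k}m,\qquad N_k(\mathcal R)^2\le O_p(1)\sum_je^{-\alpha|k-j|}\Psi(v_n+y_j/m)^2 .$$

The uniform bound on $\mathcal R$ follows from the bound on $\max_jy_j$. Since $v_n\ge1/m$, we have $\Psi(v_n+y_j/m)\le2y_j\Psi(v_n)$. The pointwise and $L_2$ bounds then follow from $Ey_j^2\le C$. This proves (ii).

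Part (i) follows from the same three bounds, because $\Psi(s\Lambda/m)=o(\sqrt{s/m})$ and $\Psi(y)=o(\sqrt y)$ as $y\to0$. □

*Proof of Theorem 2* Define $q\in\mathbb G^s$ by $E(\tau t_qt_g)=w^Tg(u)$ for all $g\in\mathbb G^s$. Then

$$w^T\beta_L(u)=P_n(\xi t_q),\qquad nw^T\mathbf V(u)w=E(\xi^2t_q^2).$$

The functional $g\mapsto w^Tg(u)$ has $L_2$ norm of order $\sqrt K$. The upper bound is (7), and the lower bound follows by taking $g=wB_j$ with $B_j(u)\ge1/(d+1)$. Hence $\|q\|^2\asymp K$.

Integration by parts gives $\tau(u')^2\le W_3E(\xi^2\mid U=u')$ for every $u'$, so $E(\xi^2t_q^2)\asymp K$. Also $E(\xi t_q)=0$ and $E(\xi t_q)^4\le C\|q\|_\infty^2\|q\|^2\le CK^3$. The Lyapunov ratio is thus $O(K/n)$. Theorem 1(ii) and (4) complete the proof of (i).

For (ii), define $q_0$ by $E(t_{q_0}t_g)=w^Tg(u)$, so that $nw^T\mathbf V_0(u)w=Et_{q_0}^2\asymp K$. If $u\in I_{k_0}$, then (18) with $\tau$ replaced by 1 gives $N_k(q_0)^2\le CK^2e^{-\alpha|k-k_0|}$. Consequently

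$$E\{|f_n(U)|t_{q_0}^2\}=o(K) \tag{20}$$

for uniformly bounded $f_n$ such that $f_n(u_n)\to0$ whenever $u_n\to u$.

For such $u_n$, the continuity assumption and (8) give $\tau(u_n)\to\tau_*=\int\psi'h_u$ and $E(\xi^2\mid U=u_n)\to\int\psi^2h_u$. The spline $q_1=q-q_0/\tau_*$ satisfies $E(\tau t_{q_1}^2)=E\{(1-\tau/\tau_*)t_{q_0}t_{q_1}\}$, so $\|q_1\|^2=o(K)$ by (20). A second use of (20) gives $E(\xi^2t_q^2)=\kappa(u)Et_{q_0}^2+o(K)$, which proves (ii).

The least squares sandwich variance is $n^{-1}E\{\sigma^2(U)t_{q_0}^2\}$. So (20) also proves the assertion preceding Proposition 1. □

*Proof of Proposition 1* (i) Let $h_0$ be the density of $\varepsilon_0$. Choose a smooth $\sigma$ with values in $[\epsilon,1]$, equal to 1 at $u$ and to $\epsilon$ outside $(u-\epsilon,u+\epsilon)$. Each such model satisfies (C3) and (C4). As $\epsilon\to0$, $\psi=2H-1$ converges pointwise to the sign function. By dominated convergence,

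$$\int\psi^2h_0\to1,\qquad\int\psi'h_0=-\int\psi h_0'\to2h_0(0).$$

Thus $\mathrm{ARE}(u)\to4h_0(0)^2$. This limit is arbitrarily close to 0 for standardized symmetric mixtures of two narrow normal laws. It is arbitrarily close to $1/3$ for standardized convolutions of a uniform law with a narrow normal law, which are unimodal.

It remains to prove the lower bound in the unimodal case. Then $H$ is symmetric and unimodal, so $\psi$ is odd, nondecreasing, and concave on $[0,\infty)$. By Khinchine's representation, $H_u$ is the law of $TV$, where $T>0$ and $V$ is independent of $T$ and uniform on $[-1,1]$. With $f(t)=\psi(t)/t$,

$$\sigma^2(u)=ET^2/3,\qquad\int\psi'h_u=Ef(T),\qquad\int\psi^2h_u\le E\{f(T)^2T^2\}.$$

The function $f$ is nonincreasing, while $f(t)t^2$ and $t^2$ are nondecreasing. Two uses of Chebyshev's association inequality give $E\{f(T)^2T^2\}\le\{Ef(T)\}^2ET^2$. Hence $\mathrm{ARE}(u)\ge1/3$.

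(ii) The formula follows from Theorem 2(ii). The bound is the inequality $12\,\mathrm{var}(\varepsilon)(\int h^2)^2\ge108/125$ of Hodges and Lehmann (1956), valid for every density $h$ with finite variance.

(iii) We argue in the manner of Gastwirth and Wolff (1968). Put $W(x)=\int_x^1J\ge0$. By Fubini's theorem,

$$\int W\{H_u(y)\}dy=E[\varepsilon J\{H_u(\varepsilon)\}\mid U=u]\le\sigma(u)\|J\|.$$

The Cauchy–Schwarz inequality gives

$$\Big(\int_0^1\sqrt{J'W}\Big)^2\le\int J'(H_u)h_u^2\cdot\int W(H_u).$$

Therefore $\mathrm{ARE}(u)\ge(\int_0^1\sqrt{J'W})^4/\|J\|^4$. For $J=J_\theta$, let $c_\theta$ be the minimum of this bound and 1. We have $|J_\theta|\le|\Phi^{-1}|$, so $\|J_\theta\|\le1$, and $J_\theta'W_\theta\to1$ pointwise on $(0,1)$. Fatou's lemma gives $c_\theta\to1$. □

**Lemma 4** *Assume (C1)–(C5), let $a$ be as in (19), and put $\vartheta=\sqrt{s/m}+\rho$. Then*

$$\max_{l\le p}\ \sup_{q\in\mathbb G,\,\|q\|\le1}|P_n\{aX_lq(U)\}|=O_p(\lambda_0+\vartheta).$$

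*Proof* For a stratum $A$, let $\nu_A$ be the largest difference between the empirical and population probabilities of $\{e_\Delta\le y\}$ in $A$, over $\Delta\in\mathbb G^s$ and $y$. The VC dimension of this class is at most $Cs$ times the number of cells in $A$. Hence $E\sum_An_A\nu_A^2\le CsK$. By (8) and (9), for $U_i\in A$,

$$|a_i-\xi_i|\le C\{\nu_A+E(|r_{\hat\Delta}|\mid U\in A)+|r_{\hat\Delta,i}|\}.$$

Theorem 1(i), Lemma 2(a) and $P_nb^2=O_p(\rho^2)$ now give $P_n(a-\xi)^2=O_p(\vartheta^2)$.

The contribution of $\xi$ is $O_p(\lambda_0)$ by (12). For bounded $z$, considering $\vartheta|y|\le1$ and $\vartheta|y|>1$ separately gives $|zy|\le C\{z^2+\varphi(\vartheta y)\}/\vartheta$. Therefore

$$|P_n\{(a-\xi)X_lq(U)\}|\le O_p(\vartheta)+C\vartheta^{-1}P_n\varphi\{\vartheta X_lq(U)\}.$$

The last term is convex in $q$, and $0\le\varphi(\vartheta y)/\vartheta\le\vartheta y^2\wedge|y|$. Condition on $U_1,\dots,U_n$ in $\Omega$ and let $\|q\|\le2$. The term then has mean at most $C\vartheta$, and is sub-Gaussian about its mean with variance proxy $C/n$. A union bound over $p5^{K+d}$ pairs of an index and a net point shows that it is $O_p(\vartheta+\lambda_0)$ uniformly. □

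*Proof of Theorem 3* In both parts $\lambda_0+\vartheta=o(\lambda)$. By the subgradient inequality, (19) and Lemma 4, with probability tending to one,

$$L(g)+\lambda\sum_{l>s}\|g_l\|\ge L(\hat\beta)+\frac\lambda2\sum_{l>s}\|g_l\|\quad\text{for all }g\in\mathbb G^p. \tag{21}$$

The minimizers of the left side are then exactly the oracle estimators. By Theorem 1(i), we may also assume that all of them have $\|\hat\beta_l\|>a_0\lambda$ for $l\le s$.

By (C6) and $\rho=o(\beta_{\min})$, for large $n$ and every $\Delta$,

$$\|\,|\Delta_l|\wedge1\|\le C\mathcal H(\Delta)^{1/2}\ \ (l\le p),\qquad\|\,|g_l^*+\Delta_l|\wedge1\|\ge c\beta_{\min}-C\mathcal H(\Delta)^{1/2}\ \ (l\le s). \tag{22}$$

(i) Choose $\eta_n$ with $s\mu^2+\rho^2=o(\eta_n)$ and $\eta_n=o(\lambda^2)$. Define $f\in\mathbb G^s$ by $f_l=\mu g_l^*/\|g_l^*\|$. Then $\|f\|^2=s\mu^2$ and $\|f\|_\infty\le C\sqrt s\,\mu/\beta_{\min}\to0$. Convexity of the norm, (7) and (11) give, uniformly on $\{\mathcal E\le\eta_n\}$,

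$$\mu\sum_{l\le s}(\|g_l^*+\Delta_l\|-\|g_l^*\|)\ge-\frac1K\sum_kN_k(f)N_k(\Delta)\ge-o(\eta_n).$$

By Lemma 1, the increment of the Step 1 criterion from $g^*$ is at least $c\eta_n-o_p(\eta_n)$ on $\{\mathcal E=\eta_n\}$. Hence $\mathcal E(\tilde\beta-g^*)<\eta_n$ with probability tending to one.

By (22), we then have $\lambda_l=0$ for $l\le s$ and $\lambda_l=\lambda$ for $l>s$. So the Step 2 criterion is the left side of (21). Near an oracle estimator it differs from $PL$ by a constant, which proves local minimality.

(ii) All oracle estimators have the same value of $PL$. Suppose that $PL(g)\le PL(\hat\beta)$. Then $L(g)\le L(g^*)+C\lambda^2$.

The proof of Lemma 1 does not use $\beta_l\ne0$, so we may apply it with all $p$ covariates counted as relevant. First take $\lambda^2=o(\eta_n)$ and $\eta_n=o(\beta_{\min}^2)$. Convexity gives $\mathcal H(g-g^*)<\eta_n$, and (22) gives $\|g_l\|>a_0\lambda$ for $l\le s$. Next take $\eta_n=\lambda^2$, which gives $\inf L\ge L(g^*)-o_p(\lambda^2)$. It follows that

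$$\sum_{l>s}p_\lambda(\|g_l\|)\le L(\hat\beta)-L(g)\le o_p(\lambda^2).$$

So, with probability tending to one, every such $g$ has $\|g_l\|<\lambda$ for all $l>s$. The penalty is linear in that range, and (21) forces $g$ to be an oracle estimator. □

*Proof of Theorem 4* By Theorem 3 and its proof, with probability tending to one $\bar\beta$ is an oracle estimator whose first $s$ components are nonzero. The bounds of Theorem 1 hold simultaneously for all oracle estimators, and the linear term in (3) is common to them. Theorems 1 and 2 therefore apply to $\bar\beta_S$. □
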